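\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\N{{\cal N}}
\def\G{{\cal G}}
\def\one{{\bf 1}}
\def\Prob{\hbox{\rm Prob}}
\def\Tr{\hbox{\rm Tr}\,}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{Gaussian Behaviour of a Large Complex System\\ at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system $x'=-\kappa x+Ax$ in $\R^n$, started from $(1,\dots,1)$, where $\sqrt n A$ has real i.i.d.\ centred entries with a finite moment of order $2+\varepsilon$. We prove that for some $c>0$ and large $n$, with probability at least $1-n^{-c}$, the empirical distribution of the coordinates is within $n^{-c}$ of a normal law simultaneously for all $t>0$. The variance of this law is random. It is asymptotic to the expression of Feng, Shcherbina and Tirozzi for times up to a small power of $n$, and afterwards it has the same exponential rate up to $O(n^{-c})$. On bounded time intervals a finite variance of the entries is enough.
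\end{abstract}

\section{Introduction}

Let $x(t)\in\R^n$ solve May's model of a complex system,
\begin{equation}
x'=-\kappa x+Ax,\qquad x(0)=\xi,\qquad A_{ij}=n^{-1/2}W_{ij},
\label{dyn}\end{equation}
where $\kappa\in\R$ and the $W_{ij}$ are real i.i.d.\ centred variables of variance $w^2$. We describe the state of the system by the counting function
\[
\N_n(\lambda,t)=n^{-1}\sharp\{i:\ x_i(t)\le\lambda\}.
\]
Our question is \emph{for how long the limit law of $\N_n$ remains valid when $n$ is large but finite}.

May \cite{May} predicted a loss of stability at $\kappa=w$, and Cohen and Newman \cite{CN} examined the scope of his criterion. Feng, Shcherbina and Tirozzi \cite[Theorem 1]{FST} took $\xi=(1,\dots,1)$ and entries with stretched exponential tails. They proved that for each fixed $t$ the function $\N_n(\cdot,t)$ converges in probability to the normal law with mean $e^{-\kappa t}$ and variance
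\begin{equation}
\sigma(t)=e^{-2\kappa t}\sum_{m=1}^\infty\frac{(wt)^{2m}}{(m!)^2}.
\label{sigma}\end{equation}
They then defined stability through the behaviour of $\sigma(t)$ as $t\to\infty$. This sends $n$ to infinity first, whereas the stability of a given system concerns the opposite order of limits.

Later work reaches further in several directions. Following Chalker and Mehlig \cite{CM}, Erd\H os, Kr\"uger and Renfrew \cite{EKR1,EKR2} computed the squared norm of the solution, averaged over initial data, for $t\le n^\delta$ with a small $\delta$. They allow variance profiles and correlations, and assume high moments. Dembo and Gheissari \cite{DG} proved universality for a class of diffusions with random couplings on bounded time intervals. Jones and Pesenti \cite{JP} followed a debiased power iteration for symmetric matrices over a small power of $n$ steps. For Gaussian entries, the numerical study \cite{TNV} finds a crossover in the norm at times of order $\sqrt n$. On the spectral side, the spectral radius tends to $w$ under a second moment condition \cite{BCG}, and finitely many well separated eigenvectors of complex i.i.d.\ matrices have jointly Gaussian projections \cite{DYYY}. None of these results gives the distribution of the coordinates of $x(t)$ on the whole time axis.

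We remove the restriction on time. If the entries have $2+\varepsilon$ moments, then on a single event of probability at least $1-n^{-c}$ the function $\N_n(\cdot,t)$ is within $n^{-c}$ of a normal law for \emph{every} $t>0$. The variance must be taken to be the empirical one (Remark \ref{rem:var}), and we control it for all $t$ as well. On bounded time intervals we prove the theorem of \cite{FST} with no assumption beyond a finite variance. Both results extend to initial vectors with a bounded normalized fourth moment.

The proof treats two ranges of time. Up to a small power of $n$ we count walks in a truncated matrix, in the manner of \cite{FK,BY}, and remove rows as in \cite{FST}. The truncation is undone by a second moment estimate for determinants, an idea taken from \cite{BCG} (see also \cite{Han1}) and applied here conditionally on the truncated matrix. At later times we show that $x(t)$ is an approximate eigenvector of $A$ at the point $w$, and that \emph{all} such vectors have nearly Gaussian coordinates. No union bound over time is then needed. The principle that entropy forces approximate eigenvectors to be Gaussian is due to Backhausz and Szegedy \cite{BS}, for random regular graphs. Our argument is a volume estimate of Kac--Rice type combined with the method of types. A Gaussian weight on the eigenvector residual, like the one we use, appears in Han's work \cite{Han2} on large deviations of the spectral radius.

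\section{Results}

The $W_{ij}$, $1\le i,j\le n$, are independent copies of a real variable $W$ whose law does not depend on $n$, with
\begin{equation}
E\{W\}=0,\qquad E\{W^2\}=w^2\in(0,\infty).
\label{cond}\end{equation}
Where stated, we also assume that
\begin{equation}
E\{|W|^{2+\varepsilon}\}<\infty\quad\hbox{for some }\varepsilon\in(0,1].
\label{cond1}\end{equation}
The initial vector is non-random and satisfies, for a fixed $\Lambda$,
\begin{equation}
n^{-1}\sum_i\xi_i^2=1,\qquad n^{-1}\sum_i\xi_i^4\le\Lambda.
\label{condxi}\end{equation}
Let $\Phi$ be the standard normal distribution function and $\rho(A)$ the spectral radius. Put
\[
\sigma_n(t)=n^{-1}\sum_i\big(x_i(t)-e^{-\kappa t}\xi_i\big)^2,
\]
\[
\Delta_n(t)=\sup_{\lambda\in\R}\bigg|\N_n(\lambda,t)-n^{-1}\sum_i\Phi\bigg(\frac{\lambda-e^{-\kappa t}\xi_i}{\sqrt{\sigma_n(t)}}\bigg)\bigg|,
\]
with $\Delta_n(t)=1$ if $\sigma_n(t)=0$. For $\xi=(1,\dots,1)$, this is the uniform distance from $\N_n(\cdot,t)$ to the normal law with mean $e^{-\kappa t}$ and variance $\sigma_n(t)$. Constants $C$, and the meaning of ``large $n$'', depend only on the law of $W$ and on $\Lambda$, unless we say otherwise.

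\begin{theorem}\label{thm:1}
Assume (\ref{cond}), (\ref{cond1}) and (\ref{condxi}). There is $c>0$, depending only on the law of $W$, such that for large $n$ the following holds with probability at least $1-n^{-c}$. We have $\rho(A)\le w(1+n^{-c})$ and, simultaneously for all $t>0$,
\begin{equation}
\Delta_n(t)\le n^{-c},\qquad
\bigg|\log\frac{\sigma_n(t)}{\sigma(t)}\bigg|\le n^{-c}(1+wt).
\label{main}\end{equation}
\end{theorem}

\begin{remark}\label{rem:stab}\rm
The series in (\ref{sigma}) equals $I_0(2wt)-1$, where $I_0$ is the modified Bessel function. Hence
\begin{equation}
\sigma(t)\sim(4\pi wt)^{-1/2}e^{2(w-\kappa)t},\qquad t\to\infty.
\label{bessel}\end{equation}
By (\ref{main}), every limit point of $(2t)^{-1}\log\sigma_n(t)$ as $t\to\infty$ is within $wn^{-c}$ of $w-\kappa$. So both the normal shape and the growth rate are the same in the two orders of limits. For fixed $\kappa\ne w$, with probability tending to one, the solution of the finite system decays exponentially if $\kappa>w$ and grows exponentially if $\kappa<w$.
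\end{remark}

\begin{remark}\label{rem:var}\rm
One cannot replace $\sigma_n$ by $\sigma$ in the definition of $\Delta_n$. For each $n$ and each realization, $\sigma_n$ is an exponential polynomial. Unless it vanishes identically, $\limsup_{t\to\infty}t^{-k}e^{-\alpha t}\sigma_n(t)$ is finite and positive for some real $\alpha$ and some integer $k$. The half-integer power in (\ref{bessel}) therefore forces $\sup_t|\log(\sigma_n(t)/\sigma(t))|=\infty$.
\end{remark}

For shorter times the condition (\ref{cond1}) can be dropped.

\begin{theorem}\label{thm:2}
Assume (\ref{cond}) and (\ref{condxi}). There is a sequence $T=T_n\to\infty$, $T_n\le n^{1/10000}$, depending only on the law of $W$, such that for large $n$, with probability at least $1-C/T$, we have $\rho(A)<w(1+2/T)$ and
\[
\Delta_n(t)\le CT^{-2},\qquad |\sigma_n(t)/\sigma(t)-1|\le CT^{-3}\qquad\hbox{for all }0<wt\le T.
\]
If (\ref{cond1}) also holds, then $T_n\ge n^b$ for large $n$, with $b=b(\varepsilon)>0$.
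\end{theorem}

The last theorem is the main tool for long times. We write $|v|$ for the Euclidean norm and use the normalized quantities
\[
\|v\|=n^{-1/2}|v|,\qquad \langle u,v\rangle=n^{-1}\sum_iu_iv_i.
\]

\begin{theorem}\label{thm:3}
Assume (\ref{cond}) and (\ref{cond1}), and put $H=w^{-1}A-1$ and $\beta=\varepsilon^2/50$. Fix $a\in(0,1/3]$ and let $\delta=n^{-a}$. For $n$ large, depending also on $a$, with probability at least $1-e^{-\sqrt n}$ every nonzero $v\in\R^n$ has the following properties.

{\rm(i)} If $\|Hv\|\le\delta\|v\|$, then
$\sup_\lambda\big|n^{-1}\sharp\{i:v_i\le\lambda\|v\|\}-\Phi(\lambda)\big|\le\delta^\beta$.

{\rm(ii)} If $\|H^2v\|\le\delta\|Hv\|$, then $\|Hv\|\le\delta^\beta\|v\|$.
\end{theorem}

\begin{remark}\rm
Initial data that are i.i.d., independent of $A$, not identically zero and of finite fourth moment satisfy (\ref{condxi}) after rescaling, with probability tending to one. By conditioning on them we get a version of the nonsymmetric part of \cite[Theorem 3]{FST} that is uniform in time. We do not treat symmetric matrices, we do not optimize $c$, and we leave open whether (\ref{cond1}) can be dropped from Theorem \ref{thm:1}.
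\end{remark}

\section{Proofs}

\begin{remark}\rm
Multiplying $x(t)$ by $e^{\kappa t}$ and rescaling time does not affect $\Delta_n$ or $\sigma_n/\sigma$. We therefore take $\kappa=0$ and $w=1$, so that $x(t)=e^{tA}\xi$.
\end{remark}

For a matrix $Q$, $\|Q\|$ is the operator norm, $\|Q\|_2^2=n^{-1}\Tr Q^*Q$, and $R_Q(z)=(z-Q)^{-1}$. We use the Berry--Esseen inequality in the following form \cite{Pet}: if $Y_j$ are independent and centred, $\sum E\{Y_j^2\}=1$ and $2<p\le3$, then the distribution function of $\sum Y_j$ is uniformly within $C\sum E\{|Y_j|^p\}$ of $\Phi$. Apart from classical inequalities, the only external result is the following.

\medskip
\noindent{\bf Least singular value bound} (Tao and Vu \cite[Theorem 2.1]{TV}). {\it Assume (\ref{cond}). For every $k>0$ there are constants $k'$ and $C'$ such that, for each deterministic complex matrix $Q$ with $\|Q\|\le n$,}
\begin{equation}
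\Prob\{\|(Q+\sqrt nA)^{-1}\|\ge n^{k'}\}\le C'n^{-k}.
\label{tv}\end{equation}

We first deduce Theorem \ref{thm:1} from Theorems \ref{thm:2} and \ref{thm:3}, and then prove these two theorems independently.

\bigskip
\noindent{\it Proof of Theorem \ref{thm:1}}

We need a version of (\ref{tv}) that is uniform in the spectral parameter.

\begin{lemma}\label{lem:res}
There is a constant $k_0$ such that, with probability at least $1-1/n$, we have $\|R_A(z)\|\le n^{k_0}$ for all $|z|\le2$ at distance at least $n^{-2}$ from the spectrum of $A$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:res}}

Apply (\ref{tv}) with $k=14$ at the $O(n^{12})$ points of the square grid of mesh $n^{-6}$ in the disc $|z|\le3$. With probability at least $1-1/n$ we get $\|R_A\|\le n^{k'+1/2}$ at all these points.

Let $z$ be as in the lemma, and let $U$ be the closed disc of radius $n^{-4}$ around it. For $z'\in U$ the ratio $|\det(z'-A)/\det(z-A)|$ lies between $(1-n^{-2})^n\ge1/2$ and $(1+n^{-2})^n\le2$. For Euclidean unit vectors $u,v$, the function $p(z')=\det(z'-A)\,u^*R_A(z')v$ is a polynomial of degree less than $n$. Bernstein's inequality gives $\max_U|p'|\le n^5\max_U|p|$. Every point of $U$ is within $3n^{-6}$ of a grid point in $U$, so $\max_U|p|$ is at most twice the maximum over those grid points. Hence $|u^*R_A(z)v|\le4n^{k'+1/2}$, and we may take $k_0=k'+1$. \qed

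We work on the events of Theorem \ref{thm:2} and Lemma \ref{lem:res}, with $T\ge n^b$. Theorem \ref{thm:2} gives the bound on $\rho(A)$ and covers $t\le T$. It remains to treat $t\ge T$.

The spectrum has at most $n$ points. So we can choose $\alpha\in[1-2T^{-1/2},1-T^{-1/2}]$ such that the line $\Re z=\alpha$ is at distance at least $n^{-2}$ from it. This line cuts the disc $|z|\le1+3/T$ into a right and a left part. Let $\Gamma_+$ and $\Gamma_-$ be their boundaries, and $P_+$ and $P_-=1-P_+$ the corresponding Riesz projections. By Lemma \ref{lem:res}, for every entire function $\phi$,
\begin{equation}
\|\phi(A)P_\pm\|\le N\max_{\Gamma_\pm}|\phi|,\qquad N=Cn^{k_0}.
\label{calc}\end{equation}
On $\Gamma_+$ we have
\begin{equation}
|z-1|^2\le(1+3/T)^2-2\alpha+1\le CT^{-1/2}.
\label{cap}\end{equation}

We next show that the solution stays large. Theorem \ref{thm:2} and (\ref{bessel}) give $\|x(T)\|\ge\sqrt{\sigma_n(T)}-1\ge2e^T/n$. On the other hand,
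\[
\|P_-x(T)\|\le Ne^{\alpha T}\le Ne^{T-\sqrt T}\le e^T/n.
\]
Hence $\|P_+x(T)\|\ge e^T/n$. For $t\ge T$ we have $P_+x(T)=e^{-(t-T)A}P_+x(t)$, and (\ref{calc}) gives $e^T/n\le Ne^{-\alpha(t-T)}\|x(t)\|$. Since $(1-\alpha)T\ge\sqrt T\gg\log n$, this is the first of the two bounds
\begin{equation}
e^{\sqrt T/2}e^{\alpha t}\le\|x(t)\|\le2Ne^{(1+3/T)t},\qquad t\ge T.
\label{growth}\end{equation}
The second follows directly from (\ref{calc}).

In particular $\|x(t)\|\ge n$, while $|\sqrt{\sigma_n(t)}-\|x(t)\||\le1$. For $t\ge T$ both $\log n$ and $\log t$ are $O(T^{-1/2}t)$. So (\ref{bessel}) and (\ref{growth}) imply
\[
|\log(\sigma_n(t)/\sigma(t))|\le CT^{-1/2}t,\qquad t\ge T.
\]

Now fix an integer $m>20k_0/b$. By (\ref{calc}), (\ref{cap}) and (\ref{growth}), for all $t\ge T$,
\begin{align}
\|H^mx(t)\|&\le\|H^mP_+\|\,\|x(t)\|+\|H^me^{tA}P_-\|\nonumber\\
&\le N\big((CT^{-1/4})^m+3^me^{-\sqrt T/2}\big)\|x(t)\|\le n^{-bm/5}\|x(t)\|.
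\label{power}\end{align}
Put $\delta_l=n^{-\beta^lb/5}$, so that $\delta_{l+1}=\delta_l^\beta$. We restrict further to the events of Theorem \ref{thm:3} for $\delta=\delta_0,\dots,\delta_m$. These events do not depend on $t$.

By (\ref{power}) there is $j\in\{0,\dots,m-1\}$, possibly depending on $t$, with $\|H^{j+1}x(t)\|\le\delta_0\|H^jx(t)\|$. Apply part (ii) of Theorem \ref{thm:3} to $H^{j-1}x(t),\dots,x(t)$ in turn; its implication is trivial for the zero vector. We obtain
\[
\|Hx(t)\|\le\delta_j\|x(t)\|\le\delta_m\|x(t)\|.
\]
Part (i) now gives $\sup_\lambda|\N_n(\lambda,t)-\Phi(\lambda/\|x(t)\|)|\le\delta_{m+1}$. Finally,
\[
\sup_\lambda\bigg|\Phi\bigg(\frac{\lambda-\xi_i}{\sqrt{\sigma_n(t)}}\bigg)-\Phi\bigg(\frac{\lambda}{\|x(t)\|}\bigg)\bigg|\le\frac{C(1+|\xi_i|)}{n}.
\]
Thus $\Delta_n(t)\le\delta_{m+1}+C/n$ for all $t\ge T$. The theorem follows with any positive $c<\beta^{m+1}b/5$. \qed

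\bigskip
\noindent{\it Proof of Theorem \ref{thm:2}}

Set $M=n^{1/8}$, $K=\lfloor n^{1/1000}\rfloor$, $\tau=E\{W^2\one_{|W|>M}\}$ and
\[
h=\max\{\tau^{1/3},1/K\},\qquad s=6h,\qquad T=s^{-1/10}.
\]
Then $T\to\infty$ and $T\le K^{1/10}$. Under (\ref{cond1}) we have $\tau\le Cn^{-\varepsilon/8}$, so $T\ge n^b$ for any fixed $b<\min\{\varepsilon/240,10^{-4}\}$ and large $n$.

We begin with a truncation whose remainder is small \emph{conditionally}. Since $\Prob\{|W|\le2\}\ge3/4$, some interval $J\subset[-2,2]$ of length at most $h$ has probability at least $h/7$. Let $\Omega=J\cup\{y:|y|>M\}$. For any $y_0\in J$,
\[
E\{(W-y_0)^2\mid W\in\Omega\}\le h^2+28\tau/h\le s^2.
\]
Let $\G$ be the $\sigma$-field that records, for each $(i,j)$, whether $W_{ij}\in\Omega$, and the value of $W_{ij}$ if it is not. Write
\[
A=B+Z,\qquad B=E\{A\mid\G\}=\theta X,
\]
where $\theta^2$ is the variance of $\sqrt nB_{11}$. Then $1-s^2\le\theta\le1$. The variables $\sqrt nX_{ij}$ are i.i.d., centred, of variance one and bounded by $2M$. Given $\G$, the $Z_{ij}$ are independent and centred, with variances at most $s^2/n$.

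To compute moments of $X$, call $\pi=(\pi_0,\dots,\pi_k)\in\{1,\dots,n\}^{k+1}$ a walk of length $k\ge0$. Put $X_\pi=\prod_{l=1}^kX_{\pi_{l-1}\pi_l}$ and $\xi_\pi=\xi_{\pi_k}$. Call a tuple of walks \emph{regular} if its walks of positive length split into pairs of identical self-avoiding walks, and any two walks that are not paired meet at most in a common starting point. For a regular tuple of total length $L$ we have $E\{\prod X_\pi\}=n^{-L/2}$.

\begin{lemma}\label{lem:walk}
Fix $q\le4$, lengths $k_1,\dots,k_q\le K$, and a partition of $\{1,\dots,q\}$ into $r$ classes. Consider the $q$-tuples of walks of these lengths in which two walks start at the same point exactly when they belong to the same class. For large $n$,
\[
n^{-r}\sum_{\rm not\ regular}\Big|E\Big\{\prod X_\pi\Big\}\Big|\prod|\xi_\pi|\le n^{-1/3}.
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:walk}}

Only tuples that use each of their directed edges at least twice contribute. Let such a tuple have total length $L$, $\mathsf v$ vertices and $\mathsf e$ distinct directed edges. Call the $r$ starting points roots. Every other vertex has an incoming edge, so
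\[
\chi=\mathsf e-(\mathsf v-r)\ge0,\qquad \psi=L-2\mathsf e\ge0.
\]
If $\chi=0$, the roots have in-degree zero and all other vertices have in-degree one. A vertex then determines the whole initial segment of any walk that reaches it. If also $\psi=0$, every edge is used exactly twice, so two walks with a common first edge must coincide, and the tuple is regular. Hence we may assume $(\chi,\psi)\ne(0,0)$.

Number the roots first, and the other vertices in order of appearance as the walks are run one after another. Call the resulting tuple the shape. We have $|E\{\prod X_\pi\}|\le n^{-L/2}(2M)^\psi$. By H\"older's inequality and (\ref{condxi}), the sum of $\prod|\xi_\pi|$ over the tuples of a given shape is at most $\Lambda n^{\mathsf v}$. So one shape contributes at most $\Lambda n^{-\chi}(2M/\sqrt n)^\psi$.

To count shapes, mark the steps of the following two kinds:

(a) first traversals of an edge that end at an already numbered vertex;

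(b) steps that leave a vertex of out-degree at least two.

\noindent There are $\chi$ steps of kind (a). The sum over all vertices of the out-degree minus one equals $\chi-r$, and at most four vertices have out-degree zero. Hence at most $2(\chi+3)$ edges leave vertices of out-degree at least two, and there are at most $4(\chi+3)+\psi$ steps of kind (b).

The positions and end vertices of the marked steps determine the shape. Indeed, an unmarked step follows the unique outgoing edge if that edge has already appeared, and otherwise it goes to a new vertex. There are $O(K^2)$ choices for each mark, and therefore at most $K^{3(5\chi+\psi+12)}$ shapes. The sum in the lemma is at most
\[
\Lambda K^{36}\sum_{(\chi,\psi)\ne(0,0)}(K^{15}/n)^\chi(2K^3n^{-3/8})^\psi\le CK^{39}n^{-3/8}\le n^{-1/3}.
\]
\qed

For a deterministic set $S$ of walks of length $k\le K$, let $y^S$ be the vector with coordinates $y^S_i=\sum_{\pi\in S,\,\pi_0=i}X_\pi\xi_\pi$. The set of all walks gives $X^k\xi$. Lemma \ref{lem:walk} with $r=1$ and $q=2,4$ yields
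\begin{equation}
E\{\|y^S\|^2\}=n^{-k-1}\sum_{\substack{\pi\in S\\ \text{self-avoiding}}}\xi_\pi^2+O(n^{-1/3}),\qquad
n^{-1}\sum_iE\{(y^S_i)^4\}\le C.
\label{mom}\end{equation}
Also, for $0\le j,k\le K$,
\begin{equation}
E\{\|X^k\|_2^2\}\le2,\qquad
E\{(\langle X^j\xi,X^k\xi\rangle-\one_{j=k})^2\}\le Cn^{-1/3}.
\label{gram}\end{equation}
For the first bound, use the lemma with $\xi=(1,\dots,1)$ and keep the pairs of walks with a common end. For the second, expand $\langle X^j\xi,X^k\xi\rangle^2$ as a sum over two roots. Equal roots contribute $O(1/n)$ by (\ref{mom}). Regular tuples with distinct roots contribute nothing if $j\ne k$, and at most $1$ if $j=k$. It remains to note that $E\{\|X^k\xi\|^2\}=1+O(n^{-1/3})$ by (\ref{mom}).

We now introduce a convenient measure of normality. Permuting the indices does not change the law of $A$, so we may assume $\xi_1\le\dots\le\xi_n$. Divide $\{1,\dots,n\}$ into blocks $I$ of consecutive indices with $\sqrt n\le|I|\le3\sqrt n$, and put
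\[
D(g)=n^{-1}\sum_I\sup_\lambda\Big|\sum_{i\in I}\big(\one_{g_i\le\lambda}-\Phi(\lambda)\big)\Big|,\qquad g\in\R^n.
\]
At most $n\|g-g'\|^2/\eta^2$ coordinates of $g-g'$ exceed $\eta$ in modulus. Taking $\eta=\|g-g'\|^{2/3}$, we get
\begin{equation}
D(g')\le D(g)+2\|g-g'\|^{2/3}.
\label{stab}\end{equation}
Let $y(t)=x(t)-\xi$, so that $\sigma_n(t)=\|y(t)\|^2$. If $y(t)\ne0$, then
\begin{equation}
\Delta_n(t)\le D\big(y(t)/\|y(t)\|\big)+3n^{-1/2}.
\label{DD}\end{equation}
To see this, replace the thresholds $\lambda_i=(\lambda-\xi_i)/\|y(t)\|$ by their maximum or minimum on each block. They are monotone in $i$, so the oscillations of $\Phi(\lambda_i)$ on the blocks sum to at most one.

\begin{lemma}\label{lem:X}
Let $g(t)=(e^{tX}-1)\xi/\sqrt{\sigma(t)}$. With probability at least $1-1/K$ we have $\|X^k\|\le n$ and $\|X^k\xi\|\le2$ for all $k\le K$, and
\[
D(g(t))+\big|\|g(t)\|-1\big|\le C/K\qquad\hbox{for all }0<t\le\sqrt K.
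\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:X}}

Fix $\mathbf c\in\R^K$ with $|\mathbf c|=1$, so that $\sum|c_k|\le\sqrt K$, and let $g_{\mathbf c}=\sum_{k=1}^Kc_kX^k\xi$. We claim that
\begin{equation}
E\{D(g_{\mathbf c})\}\le n^{-1/10}.
\label{ED}\end{equation}
Let $X_I$ be the matrix $X$ with the rows in $I$ replaced by zero. Put
\[
u=\sum_kc_kX^{k-1}\xi,\qquad u^I=\sum_kc_kX_I^{k-1}\xi,\qquad g_i'=(Xu^I)_i\quad(i\in I).
\]
The difference $u-u^I$ involves only walks that visit $I$ before their last vertex. The difference $g_{\mathbf c}-g'$ involves only walks that visit the block of their starting point at an intermediate time. For these sets of walks the main term in (\ref{mom}) is at most $3Kn^{-1/2}$. By Minkowski's inequality,
\[
E\{\|u-u^I\|^2\}+E\{\|g_{\mathbf c}-g'\|^2\}\le CKn^{-1/3}.
\]
Together with (\ref{mom}) and (\ref{gram}), this gives
\[
E\big\{\big|\|u^I\|-1\big|\big\}\le CKn^{-1/6},\qquad n^{-1}\sum_jE\{|u_j^I|^3\}\le CK^{3/2}.
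\]

Given the rows outside $I$, the variables $g'_i$, $i\in I$, are i.i.d. By the Berry--Esseen inequality, their conditional distribution function is uniformly within
\[
C\big|\|u^I\|-1\big|+CMn^{-3/2}\sum_j|u_j^I|^3
\]
of $\Phi$; this is trivial when $|\|u^I\|-1|>1/2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the expected uniform distance between that function and the empirical one on $I$ is at most $C|I|^{-1/2}$. Hence $E\{D(g')\}\le CKn^{-1/6}$. Now (\ref{stab}) gives $E\{D(g_{\mathbf c})\}\le C(Kn^{-1/3})^{1/3}$, which proves (\ref{ED}).

Let $\zeta(t)=(t^{k-1}/k!)_{k=1}^K$ and $\mathbf c(t)=\zeta(t)/|\zeta(t)|$. Since $\zeta_1'=0$ and $0\le\zeta_k'\le\zeta_{k-1}$, we have $|\zeta'|\le|\zeta|$. So $\mathbf c(t)$ is $1$-Lipschitz. By (\ref{gram}), (\ref{ED}) and Markov's inequality, the following bounds hold together with probability at least $1-1/K$:
\begin{gather*}
\|X^k\|\le n,\qquad |\langle X^j\xi,X^k\xi\rangle-\one_{j=k}|\le K^{-2}\qquad(0\le j,k\le K),\\
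D(g_{\mathbf c(t)})\le1/K\qquad(t\in K^{-2}\mathbb Z\cap[0,\sqrt K]).
\end{gather*}
The second bound implies $|\|g_{\mathbf c}\|^2-|\mathbf c|^2|\le|\mathbf c|^2/K$ for all $\mathbf c\in\R^K$. By (\ref{stab}), the third bound therefore extends to all $t\in[0,\sqrt K]$, with $C/K$ in place of $1/K$.

The first bound gives $\|X^k\|\le n^{1+k/K}\le n2^k$ for every $k$. Thus, for $t\le\sqrt K$,
\[
\big\|(e^{tX}-1)\xi-t|\zeta(t)|\,g_{\mathbf c(t)}\big\|\le n\sum_{k>K}\frac{(2t)^k}{k!}\le te^{-K}.
\]
Also $|\zeta(t)|\ge1$ and $\sqrt{\sigma(t)}=t|\zeta(t)|(1+O(e^{-K}))$. Hence $\|g(t)-g_{\mathbf c(t)}\|\le Ce^{-K}$, and the lemma follows from (\ref{stab}). \qed

It remains to pass from $B$ to $A$. By (\ref{gram}), with probability at least $1-C/T$ the conclusions of Lemma \ref{lem:X} hold together with
\[
\sum_{k<K}(1+1/T)^{-k}\|X^k\|_2\le T^2.
\]
This event belongs to $\G$, and we work on it. For $|z|\ge1+1/T$ we have $\|z^{-K}B^K\|\le ne^{-K/(2T)}\le1/2$. The identity $R_B(z)=(1-z^{-K}B^K)^{-1}\sum_{k<K}z^{-k-1}B^k$ then gives
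\begin{equation}
\|R_B(z)\|_2\le2T^2,\qquad\|R_B(z)\xi\|\le4T.
\label{RB}\end{equation}

For a $\G$-measurable complex matrix $Q$ put $F(Q)=\det(1-QZ)$. By the Cauchy--Binet formula,
\[
F(Q)-1=\sum_{k\ge1}(-1)^k\sum_{|I|=|J|=k}\det Q_{I,J}\det Z_{J,I},
\]
where $I,J$ now range over all index sets. The monomials in $Z$ that occur here are distinct and multilinear, hence conditionally orthogonal. Moreover $\sum_{I,J}|\det Q_{I,J}|^2\le(\Tr Q^*Q)^k/k!$. Therefore, if $s\|Q\|_2\le1/2$,
\begin{equation}
E\{|F(Q)-1|^2\mid\G\}\le\sum_{k\ge1}(s\|Q\|_2)^{2k}\le2s^2\|Q\|_2^2.
\label{F}\end{equation}

Define
\[
f(z)=\frac{\det(z-A)}{\det(z-B)}=F(R_B(z)),\qquad G(z)=f(z)\big(R_A(z)-R_B(z)\big)\xi.
\]
By Cramer's rule both functions are analytic for $|z|\ge1+1/T$, including infinity. Fix such a $z$, let $Q=R_B(z)$ and $u=Q\xi$, and let $\ell^{\rm T}$ be the $i$-th row of $Q$. Since $R_A-R_B=QZ(1-QZ)^{-1}Q$, the formula for the determinant of a rank one perturbation gives
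\[
F(Q+\eta\,u\ell^{\rm T})=f(z)-\eta\,G_i(z)\qquad\hbox{for every }\eta.
\]
Take $\eta=1/(\|u\|\,|\ell|)$, so that $\|\eta u\ell^{\rm T}\|_2=1$. Apply (\ref{F}) to $Q$ and to $Q+\eta u\ell^{\rm T}$. This yields
\[
E\{|G_i(z)|^2\mid\G\}\le Cs^2T^4\|u\|^2|\ell|^2.
\]
Averaging over $i$ and using (\ref{RB}) and $s=T^{-10}$, we get
\[
E\{|f(z)-1|^2+\|G(z)\|^2\mid\G\}\le Cs^2T^{10}=CT^{-10}.
\]
The function $|f-1|^2+\|G\|^2$ is subharmonic. By the Poisson formula, its supremum on $|z|\ge1+2/T$ is at most $CT$ times its mean on the circle $|z|=1+1/T$. So with conditional probability at least $1-C/T$ this supremum is at most $T^{-8}$. In that case
\[
\rho(A)<1+2/T,\qquad \|(R_A(z)-R_B(z))\xi\|\le2T^{-4}\quad(|z|=1+2/T).
\]

The integral of $R_A-R_B$ over this last circle vanishes, so
\[
(e^{tA}-e^{tB})\xi=\frac1{2\pi i}\oint(e^{tz}-1)\big(R_A(z)-R_B(z)\big)\xi\,dz.
\]
For $0<t\le T$ we have $|e^{tz}-1|\le C(e^t-1)\le CT^{1/4}\sqrt{\sigma(t)}$ on the circle, by (\ref{bessel}) and $\sigma(t)\ge t^2$. The bound $|\zeta'|\le|\zeta|$, applied to the infinite sequence, gives $(\log\sqrt\sigma)'\le1+1/t$. Hence $1-s^2(1+t)\le\sqrt{\sigma(\theta t)/\sigma(t)}\le1$. Since $e^{tB}=e^{\theta tX}$, we conclude that
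\[
\big\|y(t)/\sqrt{\sigma(t)}-g(\theta t)\big\|\le CT^{-3},\qquad 0<t\le T.
\]
Lemma \ref{lem:X} now gives $|\sigma_n(t)/\sigma(t)-1|\le CT^{-3}$. With (\ref{stab}) and (\ref{DD}) it also gives $\Delta_n(t)\le CT^{-2}$. \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm:3}}

For $v\in\R^n$, let $\mu_v$ be the empirical distribution of its coordinates, and let $\nu_v$ be the law of
\[
S_v=n^{-1/2}\sum_jW_{1j}v_j.
\]
Let $d(\mu,\nu)$ be the supremum of $|\int\phi\,d\mu-\int\phi\,d\nu|$ over $1$-Lipschitz functions with $|\phi|\le1$. Both $d(\mu_v,\mu_{v'})$ and $d(\nu_v,\nu_{v'})$ are at most $\|v-v'\|$.

For a fixed $v$, the coordinates of $Av$ are an i.i.d.\ sample from $\nu_v$. The next lemma shows that they still look like one when $v$ is an approximate eigenvector, or the second vector of an approximate Jordan chain, even though $v$ then depends on $A$.

\begin{lemma}\label{lem:ent}
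Assume (\ref{cond}) and let $n^{-1/21}\le\gamma\le1/10$. For large $n$, with probability at least $1-e^{-\sqrt n}$, all $v,u\in\R^n$ with
\begin{equation}
\|v\|\le1,\quad\|u\|\le1,\quad\|Hv-u\|\le\gamma^7,\quad\|Hu\|\le\gamma^7
\label{chain}\end{equation}
satisfy $d(\mu_{v+u},\nu_v)\le14\gamma$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:ent}}

Let $\varphi_r$ be the centred normal density of variance $r^2$, and write $\varphi_r[y]=\prod_i\varphi_r(y_i)$ for $y\in\R^n$. Put $r_1=\gamma^3$, $r_2=\gamma^6$, and
\[
{\cal B}=\{(v,u):\ \|v\|\le2,\ \|u\|\le2,\ d(\mu_{v+u},\nu_v)\ge8\gamma\},
\]
\[
{\cal J}=\int_{\cal B}\varphi_{r_1}[Hv-u]\,\varphi_{r_2}[Hu]\,dv\,du.
\]
The set $\cal B$ is deterministic. We show that a single counterexample to the lemma makes $\cal J$ much larger than its expectation.

\smallskip
{\it Step 1: a determinant bound.} Let $e_k$ be the sum of the squares of all minors of $H$ of order $n-k$, with $e_n=1$. Then $\det(H^{\rm T}H+\gamma^4)=\sum_k\gamma^{4k}e_k$. Let $A'$ be an independent copy of $A$. The Laplace expansion and the orthogonality of multilinear monomials give
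\[
E\{\det(H+\gamma A')^2\mid A\}=\sum_k\gamma^{2k}k!\,n^{-k}e_k,
\]
\[
E\{\det(H+\gamma A')^2\}=\sum_k\binom nk k!\Big(\frac{1+\gamma^2}{n}\Big)^k\le(n+1)e^{n\gamma^2}.
\]
Since $(n\gamma^2)^k/k!\le e^{n\gamma^2}$, it follows that $E\{\det(H^{\rm T}H+\gamma^4)\}\le(n+1)e^{2n\gamma^2}$. So, outside an event of probability $(n+1)e^{-2n\gamma^2}$,
\begin{equation}
\det(H^{\rm T}H+\gamma^4)\le e^{4n\gamma^2}.
\label{det}\end{equation}

\smallskip
{\it Step 2: a lower bound for $\cal J$.} Suppose that (\ref{det}) holds. We claim that for any $r>0$ and any $y_0\in\R^n$ with $\|y_0\|\le3r\gamma$,
\begin{equation}
\int_{\|y\|\le2r/\gamma^2}\varphi_r[y_0+Hy]\,dy\ge e^{-7n\gamma^2}.
\label{vol}\end{equation}
Averaging over $y$ and $-y$ shows that the integral is at least $e^{-|y_0|^2/(2r^2)}\ge e^{-9n\gamma^2/2}$ times its value at $y_0=0$. Next, $\varphi_r[Hy]$ is at least $\det(H^{\rm T}H+\gamma^4)^{-1/2}$ times the centred Gaussian density with covariance $r^2(H^{\rm T}H+\gamma^4)^{-1}$. Under that density the mean of $\|y\|^2$ is at most $r^2/\gamma^4$, so the ball has mass at least $3/4$. This proves (\ref{vol}).

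Now suppose that $(v_0,u_0)$ satisfies (\ref{chain}) and $d(\mu_{v_0+u_0},\nu_{v_0})>14\gamma$. Then $\cal B$ contains all pairs with $\|v-v_0\|\le2\gamma$ and $\|u-u_0\|\le2\gamma^4$. For such $u$ we have $\|Hv_0-u\|\le3\gamma^4=3r_1\gamma$, and also $\|Hu_0\|\le r_2\gamma$. Apply (\ref{vol}) first to the integral over $v$, with $r=r_1$, and then to the integral over $u$, with $r=r_2$. We get
\begin{equation}
{\cal J}\ge e^{-14n\gamma^2}.
\label{lower}\end{equation}

\smallskip
{\it Step 3: the expectation of $\cal J$.} For $y=(y^{(1)},y^{(2)})\in\R^2$ define the probability density
\[
p_{v,u}(y)=E\{\varphi_{r_1}(y^{(1)}-S_v)\,\varphi_{r_2}(y^{(2)}-S_u)\}.
\]
The rows of $A$ are independent, so
\begin{equation}
E\{{\cal J}\}=\int_{\cal B}\prod_{i=1}^np_{v,u}(y_i)\,dv\,du,\qquad y_i=(v_i+u_i,u_i).
\label{EJ}\end{equation}
The map $(v,u)\mapsto(y_1,\dots,y_n)$ preserves volume, and $\sum|y_i|^2\le20n$ on $\cal B$.

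Divide $\R^2$ into squares $U$ of side $\eta=\gamma^8$. The \emph{type} of $(y_1,\dots,y_n)$ is the probability vector $\omega(U)=n^{-1}\sharp\{i:y_i\in U\}$. Let $\mathcal H(\omega)$ be its Shannon entropy. By the usual bound on multinomial coefficients, the configurations of type $\omega$ occupy a volume of at most $\eta^{2n}e^{n\mathcal H(\omega)}$.

Few types occur on $\cal B$. The disc of radius $n^{1/4}\eta^{1/2}\ge1$ meets at most $C\sqrt n/\eta$ squares. At most $20\sqrt n/\eta$ of the points $y_i$ lie outside this disc, and each of them lies in one of at most $Cn/\eta^2\le n^2$ squares. Since $\gamma^{10}\ge n^{-10/21}$, the number of types is at most
\begin{equation}
\exp(C\eta^{-1}\sqrt n\log n)\le e^{n\gamma^2}.
\label{types}\end{equation}

Fix $(v,u)\in\cal B$, of type $\omega$, and put
\[
q(U)=\int_Up_{v,u},\qquad \bar q(U)=\eta^2\sup_Up_{v,u},\qquad \bar m=\sum_U\bar q(U),\qquad q'=\bar q/\bar m.
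\]
An upper Riemann sum of mesh $\eta$ for any translate of $\varphi_r$ is at most $1+\eta/r$, because the total variation of $\varphi_r$ is at most $1/r$. Since $p_{v,u}$ is a mixture of products of such translates,
\[
1\le\bar m\le(1+\eta/r_1)(1+\eta/r_2)\le1+3\gamma^2.
\]
As $q\le\bar q$, the $\ell^1$ distance satisfies $|q-q'|_1\le2(\bar m-1)\le6\gamma^2$. Approximating a Lipschitz function of $y^{(1)}$ by a constant on each square, we also have
\[
8\gamma\le d(\mu_{v+u},\nu_v)\le|\omega-q|_1+2\eta+r_1.
\]
Hence $|\omega-q'|_1\ge7\gamma$. By Pinsker's inequality, the relative entropy ${\rm KL}(\omega|q')$ is at least $24\gamma^2$. Therefore
\begin{align*}
\prod_ip_{v,u}(y_i)&\le\eta^{-2n}\bar m^n\prod_Uq'(U)^{n\omega(U)}\\
&=\eta^{-2n}\bar m^ne^{-n\mathcal H(\omega)-n{\rm KL}(\omega|q')}
\le\eta^{-2n}e^{-n\mathcal H(\omega)}e^{-21n\gamma^2}.
\end{align*}
The last bound depends on $(v,u)$ only through the type. Each type thus contributes at most $e^{-21n\gamma^2}$ to (\ref{EJ}), and (\ref{types}) gives $E\{{\cal J}\}\le e^{-20n\gamma^2}$.

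By Markov's inequality, (\ref{lower}) has probability at most $e^{-6n\gamma^2}$. Together with Step 1 and $n\gamma^2\ge n^{19/21}$, this proves the lemma. \qed

We work on the event of Lemma \ref{lem:ent} with $\gamma=\delta^{1/7}$. By (\ref{cond1}) and Rosenthal's inequality, $E\{|S_v|^{2+\varepsilon}\}\le C$ whenever $\|v\|\le1$. Hence, for $R\ge1$,
\[
E\{\min(S_v^2,R^2)\}\ge\|v\|^2-CR^{-\varepsilon}.
\]
Take $R=\gamma^{-1/3}$ and use the test function $\min(y^2,R^2)/(2R^2)$ in the lemma. Every pair satisfying (\ref{chain}) then obeys
\begin{equation}
n^{-1}\sum_i\min\big((v_i+u_i)^2,R^2\big)\ge\|v\|^2-C\gamma^{\varepsilon/3}.
\label{mass}\end{equation}

To prove (i), normalize $\|v\|=1$ and take $u=0$. By (\ref{mass}) we have $n^{-1}\sum_i(v_i^2-R^2)_+\le C\gamma^{\varepsilon/3}$, so
\[
n^{-1}\max_iv_i^2\le R^2/n+C\gamma^{\varepsilon/3}\le C\gamma^{\varepsilon/3}.
\]
By the Berry--Esseen inequality, the distribution function of $\nu_v$ is uniformly within
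\[
C\sum_j|v_j/\sqrt n|^{2+\varepsilon}\le C\gamma^{\varepsilon^2/6}
\]
of $\Phi$. Approximate the indicator of a half-line from above and below by functions with Lipschitz constant $\gamma^{-1/2}$, and use $d(\mu_v,\nu_v)\le14\gamma$. The distribution function of $\mu_v$ is then uniformly within
\[
C\gamma^{1/2}+C\gamma^{\varepsilon^2/6}\le C\delta^{\varepsilon^2/42}\le\delta^\beta
\]
of $\Phi$.

To prove (ii), we may assume that $u=Hv$ is nonzero and normalize $\|u\|=1$. Then $\|Hu\|\le\delta$. Put
\[
L=\max\{1,\|v\|\},\qquad\tilde v=\frac{v-4Lu}{5L},\qquad\tilde u=\frac u{5L}.
\]
Since $H\tilde v-\tilde u=-\frac45Hu$, the pair $(\tilde v,\tilde u)$ satisfies (\ref{chain}). By (\ref{mass}),
\[
-C\gamma^{\varepsilon/3}\le\|\tilde v+\tilde u\|^2-\|\tilde v\|^2
=\frac{2\langle v,u\rangle-8L+1}{25L^2}\le-\frac1{5L}.
\]
Thus $L\ge C^{-1}\delta^{-\varepsilon/21}\ge\delta^{-\beta}>1$. It follows that $\|v\|=L\ge\delta^{-\beta}\|Hv\|$, which is (ii). \qed

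\end{document}
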